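# On the Least Advantage of a Block-Hiding Miner Competing for a Single Reward in Bitcoin-like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a change of protocol can reduce the probability that a block-hiding miner claims one indivisible reward, when mining costs are ignored. We allow any proof-of-work protocol whose rules are public functions of the published blocks, use no clock, and forget the arrival order of two competing blocks after $K$ further blocks. Bitcoin is such a protocol with $K=1$, however ties are broken.

For every fixed hashing power $0<q<1/2$, we prove that the best such protocol with median delay at most $T$ blocks concedes a success probability of
$$q+\Theta_q(q^K/T).$$
In particular, in none of these protocols is standard mining optimal, however small the miner. The main step is a rigidity theorem: a public, clockless protocol that nearly resists the discarding of blocks must nearly always determine its winner at the moment the winning block is found.

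## 1 Introduction

Proof of work is a lottery. A miner holding a fraction $q$ of the hashing power is meant to win each prize with probability $q$. The simplest way to achieve this is to give the prize to the first block announced. A decentralized network cannot rely on that rule for long, because nodes may see competing blocks in different orders, and a node that joins later sees no order at all. Bitcoin [1] therefore lets subsequent work override the order of arrival, and block-hiding miners exploit this.

Shomer [2] measured a mining strategy by its probability of claiming the reward of the next block. He compared the standard strategy with two block-hiding strategies, as a function of $q$ and of the fraction $\gamma$ of the other miners that join the attacker in a tie. He found a safe zone near $q=\gamma=0$ where the standard strategy is the best of the three. He closed by asking what additions to the protocol could achieve.

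For Bitcoin's own rules this zone disappears once strategies are combined. A miner who publishes if she finds the first block, and otherwise races for a longer branch, succeeds with probability $q+p(q/p)^2=q/p$, where $p=1-q$. The question is whether other rules do better. There are many to consider. A protocol may count votes, penalize forks, prefer small hashes, or draw the winner long after it was mined.

Most later work concerns a different objective, the long-run share of many rewards. For Bitcoin this is the subject of [3, 4, 5]. Against minority miners, FruitChains [6] and Colordag [7] make standard mining an approximate equilibrium, and inertial mining [8] makes it an exact one. Zhang and Preneel [9] found attacks on a range of particular protocols.

The closest bound for all protocols is due to Bentov, Gabizon and Zuckerman [10]. They show that a miner who merely discards some of her blocks can bias any *bit* extracted from the chain by $\Omega(q)$. This does not carry over to the ownership of a prize, since discarding is useless when the first block wins. As far as we know, it was open whether a protocol that forgets arrival order can award a prize with zero bias, or with bias exponentially small in its duration.

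In this paper we show that, for public protocols without a clock, neither is possible. For fixed $q$ and $K$ the least advantage is of order $1/T$. This is the rate known for fair two-party coin flipping in $T$ rounds [11, 12], although here the attacker is a minority and the proof is different.

## 2 Three mining strategies

### 2.1 The Standard Strategy

A standard miner mines what the protocol prescribes and publishes each block immediately.

### 2.2 Block-Hiding Strategies

**Discarding (hide a block forever).** The miner mines what the protocol prescribes. On finding a block she inspects it, and either publishes it immediately or throws it away. She never creates a fork. This is the adversary of [10].

**Twin (reach a tie and have its order forgotten).** When the network finds a block that is likely to win, the miner tries to mine an equally promising sibling and $K$ more blocks in secret, and then publishes them together. This adapts the Type 0 and Type I strategies of [2] to an arbitrary protocol.

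### 2.3 Our Goal

A protocol can blunt the Twin strategy by leaving the winner in doubt for a while. We show that any such doubt can be exploited by discarding (Section 4), and that without it the Twin strategy succeeds (Section 5). Section 6 gives matching protocols.

## 3 Setup

Throughout, $0<q<1/2$ is fixed and $p=1-q$.

### 3.1 Protocols

Blocks are found one at a time. Each is found by the block-hiding miner with probability $q$ and by the standard miners with probability $p$, independently. A block consists of arbitrary content, chosen beforehand, and a fresh uniform hash in $[0,1]$. There is no pre-mining and no network delay. A *history* is a finite sequence of published blocks, in order of publication.

A *protocol* consists of two Borel rules, which may depend on $q$.

- The *mining rule* assigns to each history the distribution of the content that standard miners work on.
- The *award rule* names at most one block of each history as the *leader*.

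The *winner* is the block that is the leader from some point on. We require that from every history, standard mining by everybody produces a winner almost surely. The rules see only the history. They have no clock, no secrets and no knowledge of who mined a block.

The block-hiding miner may mine any content and publish whenever she likes. Apart from mining, her computation is unrestricted. The *advantage* of the protocol is
$$\delta=\sup_{\text{strategies}}\Pr(\text{she mined the winner})-q .$$

### 3.2 Weights

The *standard run* from a history $G$ is the sequence $G=G_0,G_1,\dots$ obtained when everybody is standard. We number the new blocks $1,2,\dots$ and give the blocks of $G$ numbers $\le0$. Let $\mathcal F_t$ be generated by $G_t$, and let $J$ be the number of the winner. Unless a strategy is specified, probabilities refer to the standard run. For $i\le t$ put
$$\pi_t(i)=\Pr(J=i\mid\mathcal F_t),\quad b_t(i)=1-\pi_t(i),\quad w_t=\pi_t(t),\quad f_t=\Pr(J>t\mid \mathcal F_t).$$
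We call $\pi_t(i)$ the *weight* of block $i$ in $G_t$ and $b_t(i)$ its *deficit*. We call $w_t$ the *birth weight* of block $t$.

Each weight is a martingale converging to $1_{\{J=i\}}$. Moreover
$$\mathbb E\Big[\sum_{u>t}w_u\,\Big|\,\mathcal F_t\Big]=f_t\le1,\tag{1}$$
and this also holds at stopping times.

Let $a_u$ indicate that our miner owns block $u$. In a standard run the $a_u$ are independent Bernoulli($q$) variables, independent of the blocks. We give the owners of the blocks of $G$ the same law. If she is standard after block $n$, her conditional probability of success is
$$h_n=q+\sum_{u\le n}(a_u-q)\pi_n(u).\tag{2}$$

### 3.3 Delay and forgetfulness

The *delay* of a protocol is the least integer $T$ with $\Pr(J\le T)\ge1/2$ in the standard run from the empty history. We only ask that the winner has been mined by then, not that it is known.

Let $G$ be a history in that run. Let $x,y$ be two blocks mined independently as prescribed for $G$, and let $z=(z_1,\dots,z_K)$ be a standard continuation of $Gxy$. The protocol is *$K$-forgetful* if, almost surely, each of $x$ and $y$ has the same weight in $Gxyz$ as in $Gyxz$. By symmetry, the same then holds when $z$ continues $Gyx$.

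Here are three examples.

- Any protocol whose rules depend only on the *set* of published blocks is $0$-forgetful.
- Bitcoin, with the prize at the next height, is $1$-forgetful for every $\gamma$ and has $T=1$.
- A rule that switches only to a branch longer by $K$ blocks, in the manner of [8], is $K$-forgetful.

## 4 The Discarding Strategy

Consider discarding strategies that start from $G$ and become standard after a bounded number of published blocks. Let $D(G)$ be the supremum of their success probabilities, averaged over the owners of the blocks of $G$, minus $q$. For each horizon, backward induction gives a Borel value and a Borel optimal strategy, so $D$ is measurable. Clearly $0\le D(\emptyset)\le\delta$.

Fix the constants
$$\kappa=q^2/8,\qquad \beta=\tfrac{\kappa}{4}e^{-16/\kappa}.$$

**Theorem 1 (rigidity).** *There is a constant $C=C(q)$ with the following property. For any protocol as in Section 3.1, run from the empty history, let $\tau$ be the first $t$ with $w_t\ge1-\beta$, or $\infty$ if there is none. Then*
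$$\Pr(J\ne\tau)\le C\,D(\emptyset).$$

Forgetfulness is not assumed here. The difficulty is that a protocol can pay a miner to publish a block that harms her, by giving that block a small chance to win. We will show that the budget (1) cannot sustain these payments.

### 4.1 What discarding forbids

**Lemma 2.** *Let $\sigma\ge1$ be a stopping time of the run from $G$.*

*(a) $\mathbb E[D(G_\sigma);\,\sigma<\infty]\le D(G)$.*

*(b) If $j<\sigma$ is an $\mathcal F_\sigma$-measurable block, then*
$$\mathbb E\big[(q\,b_{\sigma-1}(j)-b_\sigma(j))^+;\,\sigma<\infty\big]\le D(G)/(pq).$$

*Proof.* In both parts we deviate only if $\sigma\le n$, and then let $n\to\infty$.

For (a), the miner is standard until $\sigma$ and then discards optimally for $n$ more blocks.

For (b), she discards at most once. She does so when her block would become block $\sigma$, she does not own $j$, and the expression in parentheses is positive. Given the blocks, the two ownership conditions have probability $pq$. Publishing would give her at most $b_\sigma(j)$. By (2), discarding gives her $q\,b_{\sigma-1}(j)$ on average over the other owners. ∎

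Call a new block *light* if its birth weight is at most $\beta$, and *heavy* otherwise. Put
$$S_t=\sum_{1\le u\le t,\ u\text{ light}}w_u .$$

**Lemma 3.** *Fix $\theta>0$. Let $i$ be a block of $G$ with deficit $b$. As $D(G)\to0$, the following hold with probability tending to $1$, uniformly over protocols, $G$ and $i$.*

*(a) $f_t\le b+S_t+\theta$ for all $t$.*

*(b) If $J=i$, then $S_\infty\ge qb-\theta$.*

Part (b) says that raising a block to certainty requires payments to light blocks. Part (a) says that the remaining budget $f_t$ can rise above $b$ only as fast as such payments are made. The proof is in Appendix A.

### 4.2 An almost certain winner can be attacked

**Lemma 4.** *There is $d=d(q)>0$ such that $D(G)\ge d$ whenever $G$ contains a block with deficit in $[q\beta/2,\beta]$.*

*Proof.* Suppose not. Take a sequence of protocols, histories $G$ and blocks $i$, with deficits $b$ in this interval and with $D(G)\to0$. Let
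$$s=\mathbb E S_\infty=\Pr(\text{the winner is a light new block}).$$
Block $i$ wins with probability at least $1-\beta$. By Lemma 3(b) with $\theta=q^2\beta/4$, we therefore have $\liminf s>0$. We will show that $s\ge 2s-o(1)$, which is a contradiction.

*Step 1: a light winner needs large payments.* Let $\sigma_1<\sigma_2<\dots$ be the times at which some light new block has weight above $1/2$ for the first time. Let $j_1,j_2,\dots$ be these blocks. They are distinct, and $j_k<\sigma_k$. A light winner is almost surely one of them.

Since $\Pr(J=j_k,\ \sigma_k<\infty)\ge\frac12\Pr(\sigma_k<\infty)$, we have $\sum_k\Pr(\sigma_k<\infty)\le2$. Hence $\Pr(\sigma_k<\infty)\le2/k$.

Fix $k$ and work on the event $\sigma_k<\infty$. We have $b_{\sigma_k-1}(j_k)\ge1/2$, so Lemma 2(b) gives $b_{\sigma_k}(j_k)\ge q/4$ outside an event of probability $o(1)$. By Lemma 2(a), $D(G_{\sigma_k})\to0$ in probability.

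Now apply Lemma 3(b) to the history $G_{\sigma_k}$ and the block $j_k$, with $\theta=\kappa$. Outside an event of probability $o(1)$, $J=j_k$ implies $S_\infty\ge q^2/4-\kappa=\kappa$. Summing over $k<k_0$ and then letting $k_0$ grow, we obtain
$$s\le\Pr(S_\infty\ge\kappa)+o(1).\tag{3}$$

*Step 2: large payments are rare.* For $\ell\in[\beta,\kappa/4]$, let $\sigma$ be the first $t$ with $S_t>\ell$. On $\{\sigma<\infty\}$ we have $S_\sigma\le2\ell\le\kappa/2$. Lemma 3(a) with $\theta=\beta$ gives $f_\sigma\le4\ell$, outside an event of probability $o(1)$ that does not depend on $\ell$.

By (1) and Markov's inequality, $\Pr(S_\infty-S_\sigma\ge\kappa/2\mid\mathcal F_\sigma)\le2f_\sigma/\kappa$. Thus
$$\Pr(S_\infty\ge\kappa)\le\frac{8\ell}{\kappa}\Pr(S_\infty>\ell)+o(1),$$
uniformly in $\ell$. Together with (3), this gives
$$s\ge\int_\beta^{\kappa/4}\Pr(S_\infty>\ell)\,d\ell\ge(s-o(1))\,\frac\kappa8\ln\frac{\kappa}{4\beta}=2s-o(1).\qquad∎$$

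### 4.3 Proof of Theorem 1

Write $D=D(\emptyset)$.

*Step 1: the winner is born almost certain.* Let $\sigma$ be the first time at which an earlier block $j<\sigma$ has $b_{\sigma-1}(j)>\beta\ge b_\sigma(j)$. If $w_J<1-\beta$, then $\sigma<\infty$ almost surely.

At time $\sigma$ there are two cases. If $b_\sigma(j)\ge q\beta/2$, then $D(G_\sigma)\ge d$ by Lemma 4. Otherwise $q\,b_{\sigma-1}(j)-b_\sigma(j)>q\beta/2$. The two parts of Lemma 2 give
$$\Pr(w_J<1-\beta)\le\Big(\frac1d+\frac{2}{pq^2\beta}\Big)D.\tag{4}$$

*Step 2: the first such block is rarely displaced.* Condition on $\mathcal F_\tau$, with $\tau<\infty$. Write $b_t=b_t(\tau)$ and $b=b_\tau$, and let $\rho=\Pr(w_J<1-\beta\mid\mathcal F_\tau)$. By the definition of $\tau$,
$$b-\rho=\Pr(J>\tau,\ w_J\ge1-\beta\mid\mathcal F_\tau).$$

Suppose the miner does not own block $\tau$, which has probability $p$. Standard mining then gives her $qb$ on average. Instead, for $\tau<t\le n$, let her publish a would-be block $t$ with probability $b_t$, evaluated with that block appended.

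Since $b_t$ is a martingale, published block $t$ has density $(p+qb_t)/(p+qb_{t-1})$ relative to the standard run. These densities telescope. Given the published blocks, she owns block $t$ with probability
$$\frac{qb_t}{p+qb_t}\ge qb_t\ge qw_t .$$
Her probability of success is therefore at least
$$q\,\mathbb E\Big[\frac{p+qb_n}{p+qb}\,w_J;\ \tau<J\le n\ \Big|\ \mathcal F_\tau\Big].$$

On $\{J>\tau\}$ we have $b_n\to1$. The limit as $n\to\infty$ is thus at least $q(b-\rho)(1-\beta)/(p+q\beta)$. Since $\beta\le q/4$, we have $(1-\beta)/(p+q\beta)\ge1+q/2$. Hence
$$D(G_\tau)/p\ \ge\ q(1+q/2)(b-\rho)-qb\ \ge\ q^2b/2-2q\rho .$$

Taking expectations and using Lemma 2(a),
$$\Pr(\tau<\infty,\ J\neq\tau)=\mathbb E[b;\tau<\infty]\le\frac{2D}{pq^2}+\frac4q\Pr(w_J<1-\beta).$$
Finally, $\tau=\infty$ implies $w_J<1-\beta$. The theorem now follows from (4). ∎

## 5 The Twin Strategy

**Theorem 5.** *There is $c=c(q)>0$ such that every $K$-forgetful protocol as in Section 3.1, with delay at most $T$, has*
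$$\delta\ge c\,q^K/T.$$
*If $J$ is a stopping time of the standard run, one may take $c=pq^2/4$.*

*Proof.* Call a block mined on $G$ *lucky* if its birth weight would be at least $1-\beta$ when appended to $G$. Let $\varepsilon_t=\Pr(w_t\ge1-\beta\mid\mathcal F_{t-1})$, and let $\tau$ be as in Theorem 1.

*The strategy.* The miner is standard until $\tau$. If she owns block $\tau$, she remains standard. This case contributes at least $q\Pr(J=\tau)$ to her probability of success.

Otherwise, write $G=G_{\tau-1}$ and let $x$ be block $\tau$. She secretly mines a block $y$ as prescribed for $G$. If $y$ is lucky, she tosses a fair coin and accordingly mines a standard continuation $z$, of length $K$, of either $Gxy$ or $Gyx$. She then publishes $y,z$ and becomes standard. She gives up if $y$ is not lucky, or if the network finds a block before she finishes. The attempt is completed with probability $q^{K+1}\varepsilon_\tau$, and the history is then $Gxyz$.

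*The value of a completed attempt.* Given $G$ and completion, $x$ and $y$ are independent blocks, each conditioned to be lucky. Because of the coin, $(x,y,z)$ and $(y,x,z)$ have the same law.

By forgetfulness, the weight of $y$ in $Gxyz$ equals its weight in $Gyxz$. The latter has the same law as the weight of $x$ in $Gxyz$. So $x$ and $y$ have the same mean weight $\omega$ in $Gxyz$. She owns $y$ and $z$ but not $x$, and the owners of $G$ are independent of all this. By (2), she succeeds with probability at least $q+(p-q)\omega\ge q$.

*The probability of a twin.* By the Cauchy–Schwarz inequality,
$$\Pr(\tau\le T)^2=\Big(\mathbb E\sum_{t\le T}1_{\{\tau\ge t\}}\varepsilon_t\Big)^2\le T\,\mathbb E\sum_{t}1_{\{\tau\ge t\}}\varepsilon_t^2=T\,\mathbb E[\varepsilon_\tau;\tau<\infty].$$
Adding the two cases,
$$\delta\ \ge\ \frac{p\,q^{K+2}}{T}\Pr(\tau\le T)^2-q\Pr(J\ne\tau).\tag{5}$$

If $J$ is a stopping time, then $\tau=J$, and (5) gives the second claim.

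In general, Theorem 1 gives $\Pr(J\ne\tau)\le C\delta$. If $\Pr(J\ne\tau)>1/4$, then $\delta>1/(4C)$. Otherwise $\Pr(\tau\le T)\ge1/4$, and (5) gives $(1+C)\delta\ge pq^{K+2}/(16T)$. In both cases $c=pq^2/(16(1+C))$ works. ∎

## 6 The $K,T$ phase space

### 6.1 Matching protocols

The ingredients here are known. Frequent proofs of work confirm rare ones in [13, 14], proofs of work serve as votes in [15], and a switching margin is used in [8].

The content of a block is either blank or a *vote* naming the hash of a candidate. A *candidate* is a blank block with hash at most $1/T$. Standard miners mine blank blocks while there is no leader, and otherwise vote for the leader. We consider two award rules.

- **Margin rule.** For $K=0$, the leader is the published candidate with the most votes, with ties going to the smaller hash. For $K\ge1$, the first published candidate becomes the leader. Whenever another has at least $K$ more votes than the leader, a candidate with the most votes replaces it.
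- **Locking rule** ($K\ge1$). The first published candidate is *locked* by one vote, and any other candidate by $K$ votes. The first candidate leads until some candidate is locked. The first to be locked leads forever.

In the standard run the first candidate wins, so the delay is at most $T$.

Both protocols are $K$-forgetful. For $K=0$ the rules ignore order altogether. For $K\ge1$, the order of $x,y$ matters only when both are candidates. In that case $z$ consists of $K$ votes for $x$, which make $x$ the leader, with weight $1$, in either order.

**Theorem 6.** *The margin rule has $\delta\le\frac{pq}{p-q}\,(q/p)^K/T$. The locking rule has $\delta\le q^{K+1}/T$.*

*Proof.* Until a candidate is found, each step produces a standard candidate with probability $p/T$, and one of hers with probability at most $q/T$. So with probability at least $p$, the first candidate found is a standard block $x$. Condition on this. If $x$ is ever displaced with conditional probability at most $\alpha$, then $\delta\le p\alpha$.

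While $x$ leads, all standard blocks vote for it. Between two consecutive standard blocks she finds $q/p$ blocks on average. Hence she finds her first candidate after exactly $n$ standard votes with probability at most $q/(pT)$. She cannot have voted for that candidate earlier, since its hash was unknown.

Under the margin rule she must then gain $n+K$ blocks on the network. By the gambler's ruin formula, this has probability at most $(q/p)^{n+K}$. Therefore
$$\delta\le p\sum_{n\ge0}\frac{q}{pT}\Big(\frac qp\Big)^{n+K}=\frac{pq}{p-q}\,\frac{(q/p)^K}{T}.$$

Under the locking rule she needs $n=0$, and she must also find the next $K$ blocks. Therefore $\delta\le p\cdot\frac{q}{pT}\cdot q^K$. ∎

Using the margin rule for $K=0$ and the locking rule otherwise, we obtain the main result.

**Corollary 7.** *Fix $0<q<1/2$. For all integers $K\ge0$ and $T\ge1$, the infimum $\delta^*$ of the advantage, over $K$-forgetful protocols as in Section 3.1 with delay at most $T$, satisfies*
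$$c(q)\,\frac{q^K}{T}\ \le\ \delta^*\ \le\ \frac{pq}{p-q}\,\frac{q^K}{T}.$$

### 6.2 Comments

- **Forgetfulness is needed.** The rule "the first published block wins forever" has $\delta=0$.
- **Reconciliation.** The locking rule forgets only as much as the definition demands. The margin rule also follows any candidate that gets $K$ votes ahead later on. Its bound has $(q/p)^K$ in place of $q^K$.
- **Long raffles do not help.** Suppose that in the standard run the smallest hash among the first $n\ge2$ blocks wins. With probability at least $\frac13(1-1/n)^n\ge\frac1{12}$, the winner has $J\le n/2$ and hash at least $1/n$. Its birth weight is then at most $e^{-1/2}<1-\beta$, so $J\ne\tau$. Theorem 1 gives $\delta\ge1/(12C)$ for every $n$, however forks are treated.

## 7 Summary and Conclusions

For a single indivisible reward, no public, clockless, forgetful protocol has a safe zone against all block-hiding strategies. At every fixed $0<q<1/2$, the least advantage falls exponentially with the memory $K$, but only in inverse proportion to the delay $T$. This contrasts with long-run shares, for which a finite switching margin already gives an exact equilibrium [8].

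As in [2], the miner pays nothing for wasted blocks, so the model is most relevant when one prize dwarfs the others. The bounds are tight in $K$ and $T$, but we have not determined the dependence on $q$, and the general constant $c(q)$ from our proof is extremely small. We make no claim about protocols that use timestamps, secret tickets, delay functions or a divisible prize. It would be interesting to know which of these restore a safe zone.

## Appendix A: Calculation Details

We prove Lemma 3. The idea of using discards to tilt the law of the whole run by a small likelihood ratio is taken from [10], which credits it to work on Santha–Vazirani sources, including [16]. Here we must also account for the winning chances of the blocks that are thrown away.

### A.1 The gain from publishing

Fix $e\in\{0,1\}$ and condition on $a_i=e$. Put $\tilde a_u=a_u$ if $u=i$ or $u$ is heavy, and $\tilde a_u=q$ otherwise. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $(\tilde a_u)_{u\le t}$, and write $\mathbb E_t$ for conditional expectation given $\mathcal G_t$. Then
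$$H_t=\mathbb E_t[a_J]=q+\sum_{u\le t}(\tilde a_u-q)\pi_t(u)$$
is a martingale with values in $[0,1]$. Write $\Delta H_t=H_t-H_{t-1}$ and define
$$\xi_t=\Delta H_t+(1-\tilde a_t)w_t=\sum_{u<t}(\tilde a_u-q)\big(\pi_t(u)-\pi_{t-1}(u)\big)+pw_t .$$

This is the value that $\Delta H_t$ would take with $\tilde a_t$ set to $1$. It lies in $[-1,1]$ and does not depend on $a_t$. By (1) and the orthogonality of martingale increments,
$$\mathbb E_{t-1}\xi_t=p\,\mathbb E_{t-1}w_t\ge0,\qquad\sum_t\mathbb E\xi_t\le1,\qquad\sum_t\mathbb E\xi_t^2\le3.\tag{6}$$
Also by (1), the number $N$ of heavy blocks has $\mathbb EN\le1/\beta$.

Fix $M>0$ and $0<\zeta<1$. Let
$$v_t=\mathbb E_{t-1}\big[\xi_t^2+1_{\{t\text{ heavy}\}}\big],\qquad \chi_t=1_{\{v_1+\dots+v_t\le M\}}.$$
The process $\chi_t$ is predictable. By Markov's inequality,
$$\Pr(\chi_t=0\text{ for some }t)\le(3+1/\beta)/M.\tag{7}$$

### A.2 Discarding with a small probability

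**Claim.** *Let $\varphi_t=r_t\,g(\xi_t)$, where $r_t$ is predictable with $0\le r_t\le\chi_t$, and $g:[-1,1]\to[0,1]$ is $(1/\zeta)$-Lipschitz. Then, as $D(G)\to0$,*
$$\sum_{t\le n}\mathbb E[\varphi_t\xi_t]\ge-o(1),\tag{8}$$
*where the error depends only on $D(G)$, $q$, $M$ and $\zeta$.*

*Proof.* Let $0<\lambda\le1/2$ and $\bar\varphi_t=\mathbb E_{t-1}\varphi_t$. For $t\le n$, the miner discards each would-be block $t$ of hers with probability $\lambda\varphi_t/(1+\lambda q\bar\varphi_t)$.

Each mining step then produces a published block with probability $1/(1+\lambda q\bar\varphi_t)$. So published block $t$, together with its owner, has density
$$1+\lambda q\bar\varphi_t-\lambda a_t\varphi_t$$
relative to the standard run. Her probability of success $V$ is the expectation of $h_n$ times the product of these densities.

Put $m_t=q\bar\varphi_t-\tilde a_t\varphi_t$ and $L_n=\prod_{t\le n}(1+\lambda m_t)$. Given $\mathcal G_n$, the unrevealed owners are independent Bernoulli($q$) variables, and each occurs in at most one density factor. Averaging over them gives
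$$V=\mathbb E[L_nH_n]-\lambda pq\,\mathbb E\sum_{t\le n,\ t\text{ light}}\frac{L_n}{1+\lambda m_t}\,\varphi_t\,\pi_n(t).\tag{9}$$

We have $|m_t|\le1$ and $\mathbb E_{t-1}m_t=0$. Treating heavy and light blocks separately,
$$\mathbb E_{t-1}m_t^2\le\mathbb E_{t-1}\big(\tilde a_t\varphi_t-q\,r_tg(0)\big)^2\le\chi_tv_t/\zeta^2 .$$
These conditional variances sum to at most $\Lambda=M/\zeta^2$. So $L$ is a martingale of mean $1$ with $\mathbb EL_n^2\le \exp(\lambda^2\Lambda)$, and $\|L_n-1\|_2=O(\lambda)$. By Doob's inequality,
$$\Big\|L_n-1-\lambda\sum_{t\le n}m_t\Big\|_2^2=\lambda^2\sum_{t\le n}\mathbb E\big[(L_{t-1}-1)^2m_t^2\big]\le4\lambda^2\Lambda\big(\exp(\lambda^2\Lambda)-1\big)=O(\lambda^4).$$
The implied constants depend only on $\Lambda$.

Insert these estimates in (9), using $\sum_t\pi_n(t)\le1$ and $\mathbb E_t\pi_n(t)=w_t$. We get
$$V=H_0+\lambda\sum_{t\le n}\mathbb E\big[m_t\Delta H_t-pq\,\varphi_tw_t1_{\{t\text{ light}\}}\big]+O(\lambda^2).$$

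Since $\bar\varphi_t$ is predictable, $\mathbb E[m_t\Delta H_t]=-\mathbb E[\varphi_t\tilde a_t\Delta H_t]$. For a light block, $\tilde a_t\Delta H_t+pqw_t=q\xi_t$. For a heavy block, $\tilde a_t\Delta H_t=a_t\xi_t$, which averages over $a_t$ to $q\xi_t$. Hence
$$V=H_0-\lambda q\sum_{t\le n}\mathbb E[\varphi_t\xi_t]+O(\lambda^2).$$

Standard mining gives $H_0$, and the event $a_i=e$ has probability at least $q$. So $V-H_0\le D(G)/q$. The sum in (8) is therefore at least $-D(G)/(\lambda q^2)-O(\lambda)$ for every $\lambda\in(0,1/2]$, which proves the claim. ∎

### A.3 The accumulated gain is almost nonnegative

We apply (8) three times, letting $n\to\infty$ in sums of nonnegative terms. Write $x^-=\max(-x,0)$.

First take $r_t=\chi_t$ and $g(x)=x^-$. This gives
$$\sum_t\mathbb E\big[\chi_t(\xi_t^-)^2\big]=o(1).$$

Next take $r_t=\chi_t$ and $g(x)=(1-x^+/\zeta)^+$, and put $\xi'_t=\chi_tg(\xi_t)\xi_t$. Then
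$$\chi_t\xi_t-\xi_t'\ \ge\ \chi_t\,\xi_t^2\,1_{\{0\le\xi_t\le\zeta\}}/\zeta\ \ge\ 0 .$$
By (6) and (8), the expectations of the left side sum to at most $1+o(1)$. Since $|\xi'_t|\le\chi_t|\xi_t|$, and $\xi_t'=0$ when $\xi_t>\zeta$, the first two applications give
$$\sum_t\mathbb E\big[(\xi_t')^2\big]\le\zeta+o(1).$$

Finally let $\mu_t=\mathbb E_{t-1}\xi'_t$. Keep the same $g$ and take $r_t=\chi_t1_{\{\mu_t<0\}}$. This gives
$$\sum_t\mathbb E\mu_t^-=o(1).$$

Let $Y_t=\xi_1+\dots+\xi_t$. If every $\chi_u$ equals $1$, then
$$Y_t\ge\sum_{u\le t}(\xi'_u-\mu_u)-\sum_u\mu_u^- .$$
Apply Kolmogorov's maximal inequality to the first sum and Markov's inequality to the second. With (7), for every $\alpha>0$,
$$\Pr\big(\inf_tY_t<-\alpha\big)\le\frac{3+1/\beta}{M}+\frac{4\zeta}{\alpha^2}+o(1).$$
The process $Y$ does not depend on $M$ or $\zeta$, and these were arbitrary. Therefore, uniformly over protocols, $G$ and $i$,
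$$\Pr\big(\inf_tY_t<-\alpha\big)\to0\quad\text{as }D(G)\to0.\tag{10}$$

### A.4 Proof of Lemma 3

Let $A$ be the event that the miner owns every heavy block. On $A$ we have
$$Y_t=H_t-H_0+pS_t .$$

For (a), take $e=1$. Then $H_0=1-pb$ and $H_t\le1-pf_t$. So on $A$ we have $Y_t\le p(b+S_t-f_t)$.

For (b), take $e=0$. Then $H_0=qb$, and $H_t\to0$ almost surely on $\{J=i\}$. So on $A\cap\{J=i\}$ we have $Y_t\to pS_\infty-qb$.

In either case, let $B$ be the event that the assertion fails. Then $A\cap B$ implies $\inf_tY_t<-p\theta$, up to a null set. The event $B$ depends only on the blocks, so its probability is unaffected by the conditioning on $a_i$. Given the blocks, $A$ has probability $q^N$. Hence, for every $k$,
$$\Pr(B)\le\Pr(N>k)+q^{-k}\Pr(A\cap B)\le\frac1{\beta k}+q^{-k}\Pr\big(\inf_tY_t<-p\theta\big).$$
Let $D(G)\to0$, using (10), and then let $k\to\infty$. ∎
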